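# Large deviations and lifetime of the macroscopic laws for on-line Hebbian learning with restricted training sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve on-line Hebbian learning from $\alpha N$ recycled examples at the level of large deviations, for a teacher that may be any noisy Boolean function of the $N$ inputs. On the scale $\sqrt N\log N$ the order parameters, field distributions and errors can leave their typical values in only one way: the student field acquires an extra Gaussian variance $u^2$. This has probability $\exp[-(u/2\eta+o(1))\sqrt N\log N]$, where $\eta$ is the learning rate. With weight decay, the typical solution holds up to time $t_N$ if and only if $\log t_N=o(\sqrt N\log N)$. We also find the optimal concentration bound and the corresponding lifetime for non-linear rules whose updates decrease with the margin $h$ as $Ah^{-\beta}$, $0\le\beta<1$. The scale is then $N^{(1+\beta)/2}\log N$ and the rate is $u^{1+\beta}/2\eta A$.

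---

The statistical mechanics of on-line learning rests on the fact that a few observables of a large network follow deterministic laws [1, 2]. When the examples are recycled from a training set of size proportional to the input dimension $N$, these laws acquire memory, and they have been studied by replica, generating functional and cavity methods [3–5]. The Hebbian rule is the benchmark for such theories. Rae, Sollich and Coolen [6] solved it for teachers whose mean output depends on a single field, and Inoue and Coolen [7] worked out the structurally unrealizable case of a reversed wedge teacher. Both calculations give averages at a fixed time as $N\to\infty$. Rigorous mean-field limits have since been obtained for gradient flow [8], for its stochastic version [9], and by Fan and Wang [10] for multi-pass stochastic gradient descent with smooth rules. These are laws of large numbers on bounded time intervals, and [10] leaves the long-time behaviour open. Concentration bounds valid at large times exist under assumptions on the gradient noise [11] and for wide two-layer networks [12]. In the present model, however, each of order $N$ steps moves the weights by $N^{-1/2}$, so a direct bounded differences estimate does not even improve with $N$.

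In this letter we determine how the solution of [6, 7] can fail, with what probability, and after how long. We do so with exact constants and without assumptions on the teacher. We then obtain sharp probabilities and lifetimes for a class of non-linear rules. The mechanism is a burst of presentations of a single example. Its counterpart for sums of squared counts, with the same scale $\sqrt N\log N$, is known from the upper tails of star counts in sparse random graphs [13, 14].

An example is a pair $(\xi,T)$, with $\xi$ uniform on $\{-1,1\}^N$ and $T=\pm1$ drawn from an arbitrary law $P(T|\xi)$. The training set $D$ consists of $p=\lfloor\alpha N\rfloor$ independent examples, and we write $\zeta^\mu=T^\mu\xi^\mu$. The path $\Omega=(\mu(0),\mu(1),\dots)$ is a sequence of independent uniform indices, independent of $D$. The student evolves according to

$$
J(\ell+1)=\sigma J(\ell)+\frac\eta N f\big(J(\ell)\cdot\zeta^{\mu(\ell)}\big)\,\zeta^{\mu(\ell)},\qquad \sigma=1-\frac\gamma N. \tag{1}
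$$

Hebbian learning is the case $f\equiv1$. The parameters $\alpha,\eta,\gamma>0$ are fixed, $J(0)=J_0$ is deterministic with bounded norm, and step $m$ corresponds to time $t=m/N$. Constants $C,c>0$ never depend on $N$, $m$ or the teacher, and $N$ is always taken large.

Let $B$ be any deterministic unit vector, for instance the weight vector of a perceptron teacher. Put $Q=J^2$, $R=B\cdot J$, $x=J\cdot\xi$ and $y=B\cdot\xi$. Let $P^{\rm g}$ be the law of $(x,y,T)$ for a fresh example, and $P^{\rm t}$ its empirical law on $D$. The generalization and training errors $E_{\rm g}$ and $E_{\rm t}$ are the probabilities of $Tx\le0$ under these two laws. We call

$$
\mathcal M(J)=(Q,R,P^{\rm g},P^{\rm t},E_{\rm g},E_{\rm t})
$$

the macroscopic state. The distance between two states is the largest distance between their entries, laws being compared in the bounded Lipschitz metric.

To describe the Hebbian solution we introduce $b=\langle T\xi\rangle$, which obeys $\|b\|\le1$, and

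$$
\bar J(t)=e^{-\gamma t}J_0+\frac\eta\gamma(1-e^{-\gamma t})\,b,\qquad
q(t)=\frac{\eta^2}{2\gamma}(1-e^{-2\gamma t})+\frac{\eta^2}{\alpha\gamma^2}(1-e^{-\gamma t})^2. \tag{2}
$$

Let $W_t$ be the shot noise found in [6], defined by

$$
\langle e^{ikW_t}\rangle=\exp\Big\{\frac1\alpha\int_0^t ds\,\big(e^{ik\eta e^{-\gamma s}}-1\big)\Big\}. \tag{3}
$$

For $u\ge0$ we define the state $\mathcal M_t(u)$ by

$$
\begin{aligned}
&Q=\bar J^2+q+u^2,\qquad R=B\cdot\bar J,\\
&x=\bar J\cdot\xi+\sqrt{q+u^2}\,z\quad\text{under }P^{\rm g},\\
&x=\bar J\cdot\xi+\sqrt{q+u^2}\,z+TW_t\quad\text{under }P^{\rm t}.
\end{aligned}\tag{4}
$$

Here $(\xi,T)$, $W_t$ and the standard Gaussian $z$ are independent, and the two errors are those of these laws. As in [6, 7], we iterate the Hebbian rule to obtain

$$
J(m)=\sigma^mJ_0+\frac1N\sum_\mu w_\mu\zeta^\mu,\qquad
w_\mu=\eta\sum_{\ell<m:\ \mu(\ell)=\mu}\sigma^{m-1-\ell}. \tag{5}
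$$

The value of $u$ selected by the dynamics will be

$$
u_m=\big[\|w\|^2/N-q(t)\big]_+^{1/2},
$$

which depends on the path alone.

**Theorem 1.** *Let $f\equiv1$, fix $t_0>0$, and put $s_N=\sqrt N\log N$.*

*(a) For all $\epsilon,U>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$, the state $\mathcal M(J(m))$ is within $\epsilon$ of $\mathcal M_t(u_m)$ at every step with $t_0\le t\le e^{cN}$ and $u_m\le U$.*

*(b) For every $u>0$, uniformly in $t\ge t_0$,*

$$
{\rm Prob}[u_m>u]=\exp\Big[-\Big(\frac u{2\eta}+o(1)\Big)s_N\Big].
$$

*(c) For every $\kappa>0$, the maximum of $u_m$ over $t_0\le t\le e^{\kappa s_N}$ converges in probability to $2\eta\kappa$.*

Since $U$ is arbitrary, (a) and (b) give the large deviations of the whole state on the scale $s_N$. The rate is $u/2\eta$ on the curve (4) and infinite away from it. By Markov's inequality the same holds at fixed $D$, for all but an exponentially small fraction of training sets. By (a) and (c), the typical solution $\mathcal M_t(0)$ holds uniformly on $[t_0,t_N]$, for $t_N\to\infty$, exactly when $\log t_N=o(s_N)$. For $\gamma=0$, with (2) understood as a limit, the proof below gives (a) and (b) on bounded time intervals.

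We start the proof with the coefficients $w_\mu$. Call an event *overwhelming* if it fails with probability at most $e^{-cN}$, uniformly in $m$. By a union bound, it suffices to show that the assertion of (a) is overwhelming at a single step. We use a small tolerance $\delta$, on which $c$ may depend but the constants in $O(\delta)$ do not.

Laws will be compared through their characteristic functions. Among laws with a common bound on the second moment, any prescribed closeness follows from sufficient closeness of the characteristic functions on a suitable finite set of points. Otherwise tightness would produce two different limit laws with the same characteristic function.

McDiarmid's inequality [15] concerns a function of independent variables that changes by at most $c_\ell$ when the $\ell$-th variable changes. It deviates from its mean by $s$ with probability at most $2\exp(-2s^2/\sum c_\ell^2)$. Changing $\mu(\ell)$ alters two of the $w_\mu$ by $\eta\sigma^{m-1-\ell}$. Hence, for $\psi$ with Lipschitz constant $L$,

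$$
{\rm Prob}\Big[\Big|\frac1p\sum_\mu\psi(w_\mu)-\langle\psi(w_1)\rangle\Big|>\delta\Big]\le2e^{-c\delta^2N/L^2}. \tag{6}
$$

The variable $w_1$ is a sum of independent terms, with characteristic function $\prod_{j<m}[1+(e^{ik\eta\sigma^j}-1)/p]$. This equals (3) up to $O(1/N)$, uniformly in $m$. The same representation gives $(p/N)\langle w_1^2\rangle=q+O(1/N)$ and $\langle w_1^4\rangle\le C$. Taking $\psi(w)=\min(w^2,M^2)$ in (6), with $M$ large, we find that

$$
\frac1N\sum_{\mu\ge2}w_\mu^2\ge q-\delta \tag{7}
$$

is overwhelming. We also apply (6) to $\cos kw$ and $\sin kw$. For part (a) we may then fix a path for which $\|w\|^2/N$ is bounded and within $\delta$ of $q+u_m^2$, and for which the empirical law of the $w_\mu$ is within $\delta$ of the law of $W_t$. Only $D$ remains random.

We next calculate $Q$ and $R$. The matrix $G_{\mu\nu}=\zeta^\mu\cdot\zeta^\nu/N$ is conjugate to $\xi^\mu\cdot\xi^\nu/N$ by a diagonal matrix of signs. Thus the standard singular value bound [16, Theorem 5.39] applies whatever the teacher. For a fixed set $I$ of examples, with probability at least $1-2e^{-cs^2}$, all eigenvalues $\lambda_j$ of the submatrix $G_I$ obey

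$$
|\sqrt{\lambda_j}-1|\le(C\sqrt{|I|}+s)/\sqrt N. \tag{8}
$$

Split the examples into a bounded number of blocks $I$, of sizes between $\delta^2N/3$ and $\delta^2N$. By (8) it is overwhelming that

$$
\|G\|\le C,\qquad \|G_I-1\|=O(\delta)\quad\text{for every block}. \tag{9}
$$

Define

$$
J_I=\frac1N\sum_{\mu\in I}w_\mu\zeta^\mu,\qquad Z_I=\frac1N\sum_{\mu\in I}w_\mu(\zeta^\mu-b),\qquad Z=\sum_IZ_I.
$$

Since $\sum_\mu w_\mu=\eta N(1-\sigma^m)/\gamma$, we have $J=\bar J+Z+O(1/N)$ in norm. For any fixed vector $v$ we have $|\zeta\cdot v|=|\xi\cdot v|$, so $(\zeta-b)\cdot v$ is centred and sub-Gaussian on the scale $\|v\|$. Consequently

$$
{\rm Prob}\big[|Z\cdot v|>s\|v\|\big]\le2e^{-cs^2N}, \tag{10}
$$

and likewise for each $Z_I$.

Equation (9) and the bound $\|Z_I-J_I\|\le\delta\|w_I\|/\sqrt N$ give $Z_I^2=(1+O(\delta))\|w_I\|^2/N$. The vector $Z-Z_I$ is independent of $Z_I$, and its norm is bounded when (9) holds. Applying (10) conditionally, with $s$ equal to $\delta$ divided by the number of blocks, gives $\sum_IZ_I\cdot(Z-Z_I)=O(\delta)$. We apply (10) also to $\bar J$ and $B$, and conclude that overwhelmingly

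$$
Z^2=q+u_m^2+O(\delta),\qquad Q=\bar J^2+Z^2+O(\delta),\qquad R=B\cdot\bar J+O(\delta). \tag{11}
$$

For a general teacher, $Q$ and $R$ do not determine the generalization error. We must show that $Z\cdot\xi$ is nearly independent of the label, and for this we use the following fact.

**Lemma.** *Given $\epsilon,K>0$ there is $\delta>0$ with the following property. For every function $\varphi(\xi,T)$ with $|\varphi|\le1$ there are at most $8/\epsilon^2$ vectors $v_j$, of norm at most $K$, such that*

$$
\big|\langle\varphi\,e^{iv\cdot\xi}\rangle-\langle\varphi\rangle e^{-v^2/2}\big|\le\epsilon
$$

*whenever $\|v\|\le K$, $\|v\|_\infty\le\delta$ and $|v\cdot v_j|\le\delta$ for all $j$.*

To prove it, put $\chi_v=e^{iv\cdot\xi}-\langle e^{iv\cdot\xi}\rangle$. If $\|v\|\le2K$ and $\|v\|_\infty\le2\delta$, the average $\langle e^{iv\cdot\xi}\rangle$ is a product of cosines and equals $e^{-v^2/2}+O(\delta^2)$. Call $v$ bad if $\|v\|\le K$, $\|v\|_\infty\le\delta$ and $|\langle\varphi\chi_v\rangle|>\epsilon/2$. Two bad vectors with $|v\cdot v'|\le\delta$ satisfy

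$$
\langle\chi_v\overline{\chi_{v'}}\rangle=e^{-(v-v')^2/2}-e^{-(v^2+v'^2)/2}+O(\delta^2)=O(\delta).
$$

Consider a sequence of $k$ bad vectors whose mutual overlaps are all at most $\delta$ in modulus. With suitable phases $c_j$, the Cauchy–Schwarz inequality gives

$$
k\epsilon/2\le\Big|\Big\langle\varphi\sum_jc_j\chi_{v_j}\Big\rangle\Big|\le(k+C\delta k^2)^{1/2}.
$$

For $C\delta\le\epsilon^2/8$ this forces $k\le8/\epsilon^2$. Take a longest such sequence. A vector $v$ as in the lemma cannot be bad, since it would extend the sequence. For small $\delta$ this proves the lemma.

We apply it to $\varphi=\exp[i(k\bar J\cdot\xi+k'y+k''T)]$ and $v=kZ$. The $v_j$ do not depend on $D$. So (10), applied to them and to the $N$ coordinate vectors, shows with (11) that the conditions on $v$ are overwhelming. The characteristic function of $P^{\rm g}$ at $(k,k',k'')$ is therefore arbitrarily close to $\langle\varphi\rangle e^{-k^2(q+u_m^2)/2}$, as (4) requires. The field in (4) has an independent Gaussian part of variance at least $q(t_0)>0$, and hence a bounded density. Bounding the indicator of $Tx\le0$ above and below by Lipschitz functions then gives the claim for $E_{\rm g}$.

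We now turn to the fields on the training set, for which we use a cavity argument with a whole block removed. For $\mu\in I$,

$$
x^\mu=(J-J_I)\cdot\xi^\mu+T^\mu w_\mu+T^\mu\big[(G_I-1)w_I\big]_\mu. \tag{12}
$$

By (9) the last term has mean square $O(\delta^2)$ over the training set. Dropping it changes the characteristic function of $P^{\rm t}$ by $O(\delta)$.

Given the examples outside $I$, the vector $J-J_I$ is fixed, and the remaining contributions of the examples in $I$ are independent and bounded. Their average is overwhelmingly within $\delta$ of its conditional mean, which is an average over a fresh example. In that mean we may replace $J-J_I$ by $J$ at a cost $|k|\|J_I\|$. The total cost is $O(\delta)$, because

$$
\sum_I\frac{|I|}p\|J_I\|\le\Big(\max_I\frac{|I|}p\Big)^{1/2}\Big(\sum_IJ_I^2\Big)^{1/2}=O(\delta).
$$

The second moments of $P^{\rm t}$ are bounded by (9). So $P^{\rm t}$ is close to the law of $(x+Tw,y,T)$, where $(x,y,T)$ has law $P^{\rm g}$ and $w$ is drawn independently from the empirical law of the $w_\mu$. Both ingredients have been identified above, which gives the last line of (4). The training error follows in the same way as $E_{\rm g}$, and (a) is proved.

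For (b) and (c) we need two estimates on the sampling. Put $n=\lceil N\log^2N\rceil$. In a stretch of at most $n$ steps let $n_\mu$ count the presentations of example $\mu$, and for fixed $0<\lambda<1$ let

$$
S(\lambda)=\sum_{\mu:\ n_\mu\ge N^\lambda}n_\mu.
$$

The probability that a given set of examples has counts $k_\mu$ is at most $\prod_\mu(n/p)^{k_\mu}/k_\mu!$. With $\varrho=pN^\lambda/(e^2n)=N^{\lambda-o(1)}$, summing over sets and counts gives

$$
\langle\varrho^{S(\lambda)}\rangle\le\Big(1+\sum_{k\ge N^\lambda}\frac{(\varrho n/p)^k}{k!}\Big)^p\le\big(1+2e^{-N^\lambda}\big)^p\le2.
$$

Hence, uniformly in $K$,

$$
{\rm Prob}[S(\lambda)>K]\le2\exp[-(\lambda-o(1))K\log N]. \tag{13}
$$

In the other direction, fix $\frac12\le\theta<1$. A *burst* of size $\kappa$ is the event that a given example is presented exactly $k=\lceil\kappa N^\theta\rceil$ times in a window of $L=\lfloor\delta N\rfloor$ steps. Its probability is

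$$
\binom Lk p^{-k}(1-1/p)^{L-k}\ge c\Big(\frac L{kp}\Big)^k=\exp[-(\theta\kappa+o(1))N^\theta\log N]. \tag{14}
$$

To prove the upper bound in (b), note that the steps before the last $n$ contribute at most $\eta N\sigma^n/\gamma=o(1)$ to $\|w\|$. We discard them and sort the examples by their counts in the remaining steps.

Those with $n_\mu<N^{1/8}$ contribute at most $q+\delta$ to $\|w\|^2/N$, except with probability $2e^{-cN^{3/4}}$. This is (6) with $\psi(w)=\min(w^2,\eta^2N^{1/4})$. The others contribute at most

$$
\eta^2N^{-1/2-\delta}S(\tfrac18)+\eta^2N^{-1}S(\tfrac12-\delta)^2.
$$

By (13) we have $S(\frac18)\le4\kappa\sqrt N$ and $S(\frac12-\delta)\le\kappa\sqrt N$, except with probability $\exp[-(\kappa(\frac12-\delta)-o(1))s_N]$. Then $u_m^2\le\eta^2\kappa^2+\delta+o(1)$. Letting $\delta\downarrow0$ and $\kappa\uparrow u/\eta$ gives the upper bound.

For the lower bound, place a burst of example 1, with $\theta=\frac12$ and $\delta<t_0$, just before step $m$. Together with (7) it gives $u_m^2\ge\eta^2\kappa^2e^{-2\gamma\delta}-\delta-o(1)$. The failure probability of (7) is negligible compared with (14). Letting $\delta\downarrow0$ and $\kappa\downarrow u/\eta$ completes (b).

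In (c), the upper bound follows from (b) and a union bound over the steps. For the lower bound, the time interval contains $e^{(\kappa+o(1))s_N}$ disjoint windows, which are independent. By (14), for any $\kappa'<2\kappa$ one of them contains a burst of example 1 of size $\kappa'$, with probability tending to one. With probability tending to one, (7) also holds throughout the interval. The preceding bound on $u_m$ now applies at the end of that window, and Theorem 1 is proved.

Let us specialize to the model of [7], where $T={\rm sgn}[y(a-y)(a+y)]$ and the components of $B$ and $J_0$ tend to zero uniformly. Uniformly in unit vectors $v$,

$$
\langle(v\cdot\xi)e^{iky}\rangle=i\sum_jv_j\tan(kB_j)\prod_l\cos(kB_l)=ik\,(v\cdot B)\,e^{-k^2/2}+o(1).
$$

Approximating the transfer function in mean square by trigonometric polynomials gives $\|b-\rho_aB\|\to0$, with $\rho_a=\sqrt{2/\pi}\,(1-2e^{-a^2/2})$. The pair $(\bar J\cdot\xi,y)$ is then asymptotically Gaussian. So $\mathcal M_t(0)$ is the solution of [7], and $\mathcal M_t(u)$ results from replacing $Q$ by $Q+u^2$ throughout it.

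As $t\to\infty$, the normalized overlap $r=R/\sqrt Q$ on this curve becomes

$$
r(u)=\rho_a\big[\rho_a^2+\gamma/2+1/\alpha+\gamma^2u^2/\eta^2\big]^{-1/2}.
$$

The largest excursion before time $e^{\kappa s_N}$ thus affects generalization as if $1/\alpha$ had been increased by $4\gamma^2\kappa^2$. The generalization error is a function $E(r)$, and Gaussian integration by parts gives

$$
E'(r)=-\frac{1-2e^{-a^2/2(1-r^2)}}{\pi\sqrt{1-r^2}}.
$$

For $a>\sqrt{2\log2}$ this is negative and $\rho_a>0$. For $0<r<r(0)$ and $N,t\to\infty$, Theorem 1 then yields

$$
\frac{\log{\rm Prob}[E_{\rm g}>E(r)]}{\sqrt N\log N}\to-\frac1{2\gamma}\sqrt{\rho_a^2(r^{-2}-1)-\frac\gamma2-\frac1\alpha}. \tag{15}
$$

Finally we consider non-linear rules, for which there is no formula like (5). Let $f\ge0$ be bounded and non-increasing, with Lipschitz constant below $2/\eta$. Suppose that $h^\beta f(h)\to A<\infty$ as $h\to\infty$, for some $0\le\beta<1$. From now on

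$$
\theta=\frac{1+\beta}2,\qquad s_N=N^\theta\log N,\qquad\mathcal I(u)=\frac{u^{1+\beta}}{2\eta A}.
$$

An *observable* is any function $\Phi(J)$, possibly depending on $D$, with Lipschitz constant at most one. Examples are $\sqrt Q$, $R$ and, up to a constant factor, training or test averages of Lipschitz functions of $x$. Another is $\Phi_*(J)=\max_\mu|J\cdot\xi^\mu|/\sqrt N$. Let $d_\Phi(m)$ be the distance of $\Phi(J(m))$ from its median over paths at fixed $D$.

**Theorem 2.** *There is a set of training sets, of probability tending to one, on which the following hold uniformly.*

*(a) For every $u>0$, uniformly in $m$ and in the observable $\Phi$,*

$$
{\rm Prob}_\Omega[d_\Phi(m)>u]\le\exp[-(\mathcal I(u)-o(1))s_N].
$$

*If $A=0$, this holds with any constant in place of $\mathcal I(u)$.*

*(b) If $A>0$, equality holds for $\Phi_*$, uniformly in $t\ge t_0>0$.*

*(c) For every $\kappa>0$, the maximum of $d_\Phi(m)$ over $t\le e^{\kappa s_N}$ is at most $(2\eta A\kappa)^{1/(1+\beta)}+o(1)$ in probability, with equality for $\Phi_*$.*

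The proof compares an arbitrary path with a nearby typical one. It starts from the contraction property used in the stability analysis of [17]. If two students receive the same example, their difference is multiplied by $\sigma-\eta s\,\zeta\zeta^{\top}/N$, with $s$ between zero and the Lipschitz constant of $f$. This matrix has norm $\sigma$.

Since always $\|J\|\le C\sqrt N$, restarting from $J_0$ at step $m-n$ changes $J(m)$ by $o(1)$. So it suffices to prove (a) for $m\le n$, in the following form: for every set $\mathcal A$ of paths of probability at least $\frac12$, the bound in (a) applies to the event that $J(m)$ is farther than $u$ from all end points of paths in $\mathcal A$. One then takes for $\mathcal A$ the paths on either side of the median.

We first select the training sets. Put $\Lambda=\log^5N$. Call a path of at most $n$ steps *calm* if $n_\mu\le\log^3N$ and $|J(\ell)\cdot\zeta^\mu|\le\Lambda$ for all $\mu$ and $\ell$. We require three properties:

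1. $\|G\|\le C$.
2. $G_I\ge\frac12$ for all sets with $|I|\le N/\log^2N$.
3. A path of $n$ steps is calm with probability at least $\frac34$.

The first two follow from (8) and a union bound over $e^{o(N)}$ sets. For the third, the condition on the counts holds with probability $1-o(1)$, by the binomial tail bound. Fix such a path, and let $J^\mu$ be the student that only decays when example $\mu$ is presented. Contraction gives $|(J-J^\mu)\cdot\zeta^\mu|\le C\log^3N$. When $\|G\|\le C$, both $J$ and $J^\mu$ have norm at most $C\log^3N$.

As $J^\mu$ is independent of $\xi^\mu$, we have $|J^\mu(\ell)\cdot\xi^\mu|\le\|J^\mu(\ell)\|\log N$ except with probability $2e^{-(\log^2N)/2}$. A union bound over $\mu$ and $\ell$, followed by Markov's inequality in $D$, gives property 3. In particular, at all times $\Phi_*$ has median $o(1)$ and $\|J\|$ has median $O(\log^3N)$.

Now put $\omega=(1-\theta)/4$. Fix $\kappa>0$, a small $\delta>0$, and then a sufficiently small $\lambda>0$. In the proof of (a), constants may depend on these three numbers. The Hamming distance from $\Omega$ to the calm paths in $\mathcal A$ vanishes with probability at least $\frac14$. By McDiarmid's inequality it exceeds $N^{1-\omega}$ with probability at most $2\exp(-cN^{2-2\omega}/n)$, which is negligible on the scale $s_N$.

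Combine this with (13). Except with probability $\exp[-(\kappa(\theta-\delta)-o(1))s_N]$, the path $\Omega$ satisfies

$$
S(\theta-\delta)\le\kappa N^\theta,\qquad S(\lambda)\le(\kappa/\lambda)N^\theta, \tag{16}
$$

and differs from a calm path $\Omega'\in\mathcal A$ on a set $\mathcal L$ of at most $N^{1-\omega}$ steps. Primes will refer to $\Omega'$. We put $\Delta=J-J'$ and $X=1+\max_{\ell\le m}\|\Delta(\ell)\|$. The rest of the proof of (a) is deterministic.

We need a rough bound on the largest margins $H_\mu=\max_{\ell\le m}|J(\ell)\cdot\zeta^\mu|$. Let $g_\ell=\eta f(J(\ell)\cdot\zeta^{\mu(\ell)})$, and let $V_\mu$ be the sum of the $g_\ell$ over the presentations of $\mu$. Write

$$
J(\ell)=\sigma^\ell J_0+\frac1N\sum_\mu v_\mu(\ell)\zeta^\mu,\qquad v_\mu(\ell)=\sum_{j<\ell:\ \mu(j)=\mu}\sigma^{\ell-1-j}g_j.
$$

By (16), property 2 applies to $I=\{\mu:n_\mu\ge N^\lambda\}$. Outside $I$ we have $v_\mu\le CN^\lambda$, so these examples contribute a vector of norm at most $CN^\lambda$ to $J(\ell)$. Also $\|J(\ell)\|\le C\log^3N+X$. Property 2 therefore gives $\|v(\ell)\|\le CN^{1/2+\lambda}X$. Since $V=v(m)+(\gamma/N)\sum_{\ell<m}v(\ell)$, it follows that $\|V\|\le CN^{1/2+\lambda}X\log^2N$.

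Summation by parts gives

$$
H_\nu\le|J_0\cdot\zeta^\nu|+2\max_\ell\Big|\sum_{j<\ell}g_jG_{\nu\mu(j)}\Big|.
$$

As in the Rademacher–Menshov inequality, we split each partial sum into dyadic intervals of steps, using at most one of each length. Let $V^{\mathcal K}$ be the part of $V$ coming from the interval $\mathcal K$. For a given length these vectors are non-negative and sum to $V$, so $\sum_{\mathcal K}\|GV^{\mathcal K}\|^2\le C\|V\|^2$. There are $O(\log N)$ lengths, whence

$$
\|H\|\le C\sqrt N+C\|V\|\log N\le N^{1/2+2\lambda}X. \tag{17}
$$

We can now follow the growth of $\Delta^2$. It does not increase at steps outside $\mathcal L$. At a step $\ell\in\mathcal L$ it increases by at most

$$
\frac{2\sigma}N\Big(g_\ell\,\Delta\cdot\zeta^{\mu(\ell)}-g'_\ell\,\Delta\cdot\zeta^{\mu'(\ell)}\Big)+\frac CN
\le\frac{2\eta(A+\delta)}N[h_\ell]_+^{1-\beta}+\frac CN\big(H_{\mu'(\ell)}+\Lambda\big), \tag{18}
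$$

where $h_\ell=J(\ell)\cdot\zeta^{\mu(\ell)}$. Here we used that $\Omega'$ is calm and that $f(h)[h]_+\le(A+\delta)[h]_+^{1-\beta}+C$.

By Cauchy–Schwarz, $\sum_{\ell\in\mathcal L}H_{\mu'(\ell)}\le(|\mathcal L|\log^3N)^{1/2}\|H\|$. By (17), the last term of (18) therefore sums to $o(1)X$ if $\lambda<\omega/4$.

For the first term, call an example *heavy* if $n_\mu\ge N^{\theta-\delta}$. For each other example let $k_\mu$ count its presentations by $\Omega$ within $\mathcal L$. Separating $n_\mu<N^\lambda$ from $n_\mu\ge N^\lambda$ and using (16), we get

$$
\sum_\mu k_\mu^{1/\theta}\le N^{1-\omega+\lambda}+CN^{1-\delta(1-\theta)/\theta}\le N^{1-c_0},
$$

where $c_0>0$ depends only on $\theta$ and $\delta$. Since $1-\beta=2(1-\theta)$, Hölder's inequality and (17) give

$$
\frac1N\sum_\mu k_\mu H_\mu^{1-\beta}\le\frac1N\Big(\sum_\mu k_\mu^{1/\theta}\Big)^\theta\|H\|^{1-\beta}\le N^{2\lambda-c_0\theta}X.
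$$

This too is $o(1)X$ for small $\lambda$. At the presentations of heavy examples we use $[h_\ell]_+\le\sqrt N\|\Delta(\ell)\|+\Lambda$. Altogether, for some deterministic positive $\epsilon_N\to0$,

$$
\Delta(\ell)^2\le Y_\ell\equiv\epsilon_NX+2\eta(A+\delta)N^{-\theta}\sum_{j<\ell:\ \mu(j)\ {\rm heavy}}\|\Delta(j)\|^{1-\beta}.
$$

Now $\|\Delta(j)\|^{1-\beta}\le Y_j^{1-\theta}$. By concavity, each heavy step increases $Y^\theta$ by at most $2\theta\eta(A+\delta)N^{-\theta}$, and there are at most $\kappa N^\theta$ such steps. Hence

$$
(X-1)^{1+\beta}\le(\epsilon_NX)^\theta+(1+\beta)\eta(A+\delta)\kappa. \tag{19}
$$

This shows that $X$ is bounded, so the first term on the right is $o(1)$. Thus $\|\Delta(m)\|<u$ whenever $(1+\beta)\eta(A+\delta)\kappa<u^{1+\beta}$. The supremum of the exponent $\kappa(\theta-\delta)$ over these $\kappa$ and $\delta$ is $\mathcal I(u)$, which proves (a).

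For (b), consider a window of $\lfloor\delta N\rfloor$ steps. By (a), we have $\|J\|\le N^{1/4}$ at its start, except with a probability smaller than $e^{-Ks_N}$ for every fixed $K$. Since $\sum_\mu(J\cdot\zeta^\mu)^2\le CNJ^2$, some example $\mu$ then has margin $O(N^{1/4})$. Give it a burst of size $\kappa$.

Conditionally on the burst, the other counts in the window obey $\langle\sum_{\nu\ne\mu}n_\nu^2\rangle\le2\delta N$ for small $\delta$. So this sum is at most $4\delta N$ with probability at least $\frac12$. In that case the initial margin and all other examples together contribute at most $F_0=C\sqrt{\delta N}$, in modulus, to the margin of $\mu$ throughout the window. Here $C$ does not depend on $\delta$.

Let $F$ be $F_0$ plus the running sum of the $g_\ell$ within the burst. The margin never exceeds $F$, so each presentation adds at least $\eta f(F)=\eta(A-o(1))F^{-\beta}$ to $F$. By convexity it adds at least $(1+\beta)\eta A-o(1)$ to $F^{1+\beta}$. The final margin is at least $\sigma^{\delta N}(F-F_0)-F_0$, so at the end of the window

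$$
\Phi_*\ge\big[(1+\beta)\eta A\kappa\big]^{1/(1+\beta)}-O(\sqrt\delta)-o(1).
$$

Together with (14), and on letting $\delta\downarrow0$, this proves (b).

The upper bound in (c) follows from (a) and a union bound, which also excludes $\|J\|>N^{1/4}$ on the whole time interval. For the lower bound, take $u$ with $\mathcal I(u)<\kappa$. The estimate just obtained holds conditionally on any past with $\|J\|\le N^{1/4}$. Among $e^{(\kappa+o(1))s_N}$ successive windows, one therefore ends with $\Phi_*>u$, with probability tending to one. This completes the proof of Theorem 2.

For these rules, Theorem 2 extends any fixed-time mean-field limit to long times. Suppose that an observable converges in probability to a deterministic limit at each fixed $t$, which is the type of statement proved in [10]. Then the convergence is uniform on $[0,t_N]$ whenever $\log t_N=o(s_N)$.

Indeed, by (c) we need only check this for the medians. Property 1 gives $\langle J(m)^2\rangle_\Omega\le C$, and $\langle(J(m+k)-J(m))^2\rangle_\Omega\le Ck/N$ for $k\le N$. By contraction, for $m\ge LN$ the vector $J(m)$ is within $Ce^{-\gamma L}$, in root mean square, of a copy of $J(\lfloor LN\rfloor)$. By (a) these bounds pass to the medians up to $o(1)$. The medians are thus asymptotically equicontinuous on $[0,\infty]$, and their pointwise convergence is uniform.

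To summarize, the known solution of on-line Hebbian learning with restricted training sets is the end point $u=0$ of a one-parameter family. That family is valid for every teacher and accounts for all deviations on the scale $\sqrt N\log N$. For non-linear rules, the tail of the update function fixes both the optimal concentration rate and the time for which all observables remain concentrated. Within our class the Hebbian rule has the smallest scale. The logistic rule $f(h)=(1+e^h)^{-1}$ with $\eta<8$ has $A=0$ for every $\beta<1$, so it remains concentrated up to times $\exp(N^\theta)$ for every $\theta<1$. We have not determined the rates on the scale $N$. The proof of Theorem 2 also does not cover the perceptron rule, whose discontinuity destroys the contraction.
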